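\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Decentralized Local Updates with
Dual-Slow Estimation and Momentum-based Variance-Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized learning methods often combine local updates, gradient tracking and variance reduction. Each ingredient, however, tends to add its own error recursions to the convergence analysis. For DSE-MVR, which combines all three, the non-convex guarantee of Luo et al.\ was obtained by unrolling five coupled inequalities. In this paper we prove that guarantee without unrolling any inequality. Specifically, one formula expresses every iterate, at local and communication steps alike, in terms of past update directions. In a norm on whole trajectories, the consensus distance and the gradient error then satisfy two scalar linear inequalities, which we add. We recover every term of the original bound with the same or a smaller constant, for a larger range of learning rates and for every momentum parameter in $[0,1]$.
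\end{abstract}

\section{Introduction}
In decentralized learning (DL), $N$ nodes train a common model by exchanging messages with their neighbors in a network. Their task is the smooth non-convex problem
\begin{equation}\label{prob}
\min_{\bm x\in\mathbb R^d}F(\bm x)=\frac1N\sum_{i=1}^N f_i(\bm x),
\qquad f_i(\bm x)=\E_{\xi\sim\mathcal D_i}f_i(\bm x;\xi),
\end{equation}
where $\mathcal D_i$ is the data distribution of node $i$. Communication cost, data heterogeneity and stochastic noise all make this task harder. The DSE-MVR algorithm of Luo, Zhang, Zhang, Li and Gao~\cite{luo} addresses them together. Nodes take $\tau$ local steps between communications, track the average of their accumulated updates, and choose directions by momentum-based variance reduction (MVR).

The main theorem of \cite{luo}, its Theorem~1, bounds the mean squared gradient norm by seven explicit terms. Its proof derives and unrolls recursive inequalities for five quantities: the local gradient errors, their average, the disagreement of the tracking variables, and the consensus distance within and between rounds.

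In this paper we solve the update equations exactly before taking any norm. The tracking variable then disappears, and the drift within a round becomes the zeroth term of the same sum that describes communication. Our contributions are as follows (see Table~\ref{tab}).
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem~1]{luo} from four short lemmas. Beyond smoothness, it uses the triangle and Cauchy--Schwarz inequalities, orthogonality, and two power series.
\item The same proof permits larger learning rates and leaves the control parameter $\alpha$ free.
\item We show by an example that the stochastic smoothness assumption must be read in mean square, which is how the proof in \cite{luo} uses it.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{The two analyses of DSE-MVR. The constants are those of the seven terms in \eqref{orig}, in order, and $\Lambda_2=\lambda^2(1-\lambda^2)^{-2}$.}\label{tab}
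\begin{tabular}{lll}
\toprule
 & Luo et al.~\cite{luo} & This paper\\
\midrule
Auxiliary lemmas & 8, and parts of 2 more & 4\\
Inequalities unrolled & 5 & 0\\
Upper limit on $L\gamma\tau$ & $\min\{1/8,\ 1/(64\sqrt6\Lambda_2)\}$ & $1/(4+32\Lambda_2)$\\
Control parameter $\alpha$ & $32L^2\gamma^2/(Nb)$ & any value in $[0,1]$\\
Constants & $2,8,64,32,96,4096,8192$ & $2,8,32,32,18,256,1040$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
Gradient tracking~\cite{next,nos} is a standard response to data heterogeneity in DL. To reduce stochastic noise, GT-SARAH~\cite{gtsarah} and GT-HSGD~\cite{gthsgd} combine it with the recursive estimators of \cite{sarah,storm}. To reduce communication, LU-GT~\cite{lugt} and $K$-GT~\cite{kgt} combine it with local updates. More recently, LPDVR~\cite{lpdvr} joined local updates and variance reduction in a primal-dual method, analyzed through a change of coordinates and coupled recursions. These results concern other algorithms. We know of no proof of the DSE-MVR bound besides the one in \cite{luo}.

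Several works reorganize the analysis of gradient tracking, and we borrow from them. Nedi\'c, Olshevsky and Shi~\cite{nos} bound norms of entire sequences by one another and close the loop with a small-gain argument. Koloskova, Lin and Stich~\cite{kls} unroll the linear dynamics and group the occurrences of each gradient. Liang, Luo and Yuan~\cite{lly} bound convolutions by sums of kernel norms in their analysis of Push-Pull. The closest work is that of Alghunaim, Cai and Sayed~\cite{acs}, on strongly convex problems without local updates or variance reduction. They write the disagreement as an exact convolution, and control its gradient part by a sum of kernel norms and its noise part by a sum of squares. Our Lemmas~\ref{closed} and~\ref{cons} follow this principle. A different simplification, through a one-step Lyapunov function, is given in \cite{alg}.

The error identity in Lemma~\ref{err} is the usual one for MVR~\cite{storm,gthsgd}, and Lemma~\ref{desc} is the standard descent estimate, also used in \cite{luo}. What we add is a convolution that includes the local steps, together with the use of one orthogonality property of the MVR errors to obtain both the network factor and the factor $1/N$. No result from the cited works is assumed in our proof.

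\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Vectors $\bm z^{(1)},\dots,\bm z^{(N)}$ held by the nodes have mean $\bar{\bm z}$ and form the columns of $\bm Z\in\mathbb R^{d\times N}$. With $\bm Q=\frac1N\bm 1\bm 1^\top$, put $\bar{\bm Z}=\bm Z\bm Q$ and $\tilde{\bm Z}=\bm Z(\bm I-\bm Q)$. Iteration $t$ belongs to \emph{round} $\lfloor t/\tau\rfloor$, which begins at $\tau(t)=\tau\lfloor t/\tau\rfloor$.

For a sequence of random matrices $\bm Z=(\bm Z_t)$, define
\[
\|\bm Z\|_T^2=\frac1{NT}\sum_{t=0}^{T-1}\E\|\bm Z_t\|_F^2 .
\]
This norm comes from an inner product, and $\|\bm Z\bm B\|_T\le\|\bm B\|\,\|\bm Z\|_T$ for a deterministic $N\times N$ matrix $\bm B$. In particular, $\bar{\bm Z}$ and $\tilde{\bm Z}$ have norm at most $\|\bm Z\|_T$.

\subsection{Assumptions}
We work in the setting of \cite{luo}. The following hold for all nodes $i$ and all $\bm x,\bm y\in\mathbb R^d$.

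\begin{assumption}[Lower bound]\label{a1}
$F^*=\inf F>-\infty$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a2}
$\nabla f_i$ is $L$-Lipschitz, and
$\E_\xi\|\nabla f_i(\bm x;\xi)-\nabla f_i(\bm y;\xi)\|^2\le L^2\|\bm x-\bm y\|^2$.
\end{assumption}
\begin{assumption}[Stochastic noise]\label{a3}
The noise $\bm n_i(\bm x;\xi)=\nabla f_i(\bm x;\xi)-\nabla f_i(\bm x)$ satisfies
$\E_\xi\bm n_i(\bm x;\xi)=\bm 0$ and $\E_\xi\|\bm n_i(\bm x;\xi)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Data heterogeneity]\label{a4}
$\frac1N\sum_{i}\|\nabla f_i(\bm x)-\nabla F(\bm x)\|^2\le\varsigma^2$.
\end{assumption}
\begin{assumption}[Network]\label{a5}
The mixing matrix $\bm W$ is doubly stochastic, and $\lambda=\|\bm W-\bm Q\|\in(0,1)$.
\end{assumption}

The matrix $\bm W$ need not be symmetric. We set $\Lambda_1=\lambda^2(1-\lambda^2)^{-3/2}$ and $\Lambda_2=\lambda^2(1-\lambda^2)^{-2}$, so that $\Lambda_1\le\Lambda_2$.

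The second condition of Assumption~\ref{a2} is printed in \cite{luo} without the squares, but it is applied with them in the proof of the Gradient Error Contraction lemma there. The squares are needed: Appendix~\ref{example} shows that the theorem is false under a first-moment condition alone.

\section{Algorithm and Convergence Results}
\subsection{Algorithm description}
Algorithm~\ref{algo} is DSE-MVR in the matrix form analyzed in \cite{luo}. (The node-wise pseudocode there corresponds to $\bm W^\top$, which satisfies Assumption~\ref{a5} with the same $\lambda$.) The matrix $\bm H$ holds the updates accumulated during a round, and $\bm Y$ tracks their average. Each round starts from exact local gradients. All samples are drawn independently, and an MVR step evaluates one mini-batch at two points.

\begin{algorithm}[h]
\caption{DSE-MVR~\cite{luo}}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bm x_0$, learning rate $\gamma>0$, control parameter $\alpha$, batch size $b$, interval $\tau$.
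\STATE $\bm X_0=\bm x_0\bm 1^\top$, \ $\bm Y_0=\bm H_0=\bm 0$, \ $\bm v_0^{(i)}=\nabla f_i(\bm x_0)$ for all $i$
\FOR{$t=0,\dots,T-1$}
\STATE $\bm X_{t+1/2}=\bm X_t-\gamma\bm V_t$
\IF{$\tau$ divides $t+1$}
\STATE $\bm H_{t+1}=\bm X_{\tau(t)}-\bm X_{t+1/2}$
\STATE $\bm Y_{t+1}=(\bm Y_{\tau(t)}+\bm H_{t+1}-\bm H_{\tau(t)})\bm W$
\STATE $\bm X_{t+1}=(\bm X_{\tau(t)}-\bm Y_{t+1})\bm W$
\STATE $\bm v_{t+1}^{(i)}=\nabla f_i(\bm x_{t+1}^{(i)})$ for all $i$
\ELSE
\STATE $\bm X_{t+1}=\bm X_{t+1/2}$; each node $i$ draws fresh samples $\xi_1,\dots,\xi_b\sim\mathcal D_i$ and sets
\STATE $\bm v_{t+1}^{(i)}=(1-\alpha)\bm v_t^{(i)}+\frac1b\sum_{r=1}^b\big[\nabla f_i(\bm x_{t+1}^{(i)};\xi_r)-(1-\alpha)\nabla f_i(\bm x_t^{(i)};\xi_r)\big]$
\ENDIF
\ENDFOR
\STATE \textbf{Output:} $\bar{\bm x}_q$, with $q$ uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Results for DSE-MVR}
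Let $F_0=F(\bm x_0)-F^*$, and define
\begin{align*}
a&=L\gamma(\tau-1+8\tau\Lambda_2), &
\beta&=L\gamma\sqrt{\tau(\tau-1)(1+8\Lambda_1^2)},\\
\rho&=L\gamma\sqrt{(\tau-1)/b}, &
s&=\alpha\sigma\sqrt{(\tau-1)/b}.
\end{align*}

\begin{thm}\label{main}
Let Assumptions~\ref{a1}--\ref{a5} hold, let $\alpha\in[0,1]$, and let $L\gamma\tau(1+8\Lambda_2)\le\frac14$. For all integers $T,\tau,b\ge1$, the output of Algorithm~\ref{algo} satisfies
\begin{equation}\label{new}
\E\|\nabla F(\bar{\bm x}_q)\|^2\le\frac{2F_0}{\gamma T}+8a^2\varsigma^2
+\Big(\frac8N+32\beta^2\Big)\big(s^2+4\rho^2\varsigma^2\big).
\end{equation}
\end{thm}

Expanding \eqref{new} gives the main theorem of Luo et al. Both proofs are in Appendix~\ref{proofs}.

\begin{coro}[Theorem 1 of \cite{luo}]\label{cor}
Let Assumptions~\ref{a1}--\ref{a5} hold, and let
$\gamma\le\min\big\{\frac1{8L\tau},\frac{(1-\lambda^2)^2}{64\sqrt6\lambda^2L\tau}\big\}$ and
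$\alpha=\frac{32L^2\gamma^2}{Nb}$. Then
\begin{equation}\label{orig}
\begin{split}
\E\|\nabla F(\bar{\bm x}_q)\|^2\le{}&\frac{2F_0}{\gamma T}
+\frac{8\alpha^2(\tau-1)\sigma^2}{Nb}+\frac{64L^2\gamma^2(\tau-1)\varsigma^2}{Nb}\\
&+\frac{32\alpha^2L^2\gamma^2\tau(\tau-1)^2\sigma^2}{b}+96L^2\gamma^2\tau(\tau-1)\varsigma^2\\
&+\frac{4096\lambda^4\alpha^2L^2\gamma^2\tau(\tau-1)^2\sigma^2}{(1-\lambda^2)^3b}
+\frac{8192\lambda^4L^2\gamma^2\tau^2\varsigma^2}{(1-\lambda^2)^4}.
\end{split}
\end{equation}
\end{coro}

\begin{remark}
Our argument avoids two steps of the original proof that need further justification. One drops the cross term between two noise components computed from the same sample. The other, in the term called $T_{11}$ there, replaces the previous round's directions by their means inside an inner product with a tracking variable that depends on them. We also do not need $\tau$ to divide $T$.
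\end{remark}

\section{Outline of the Convergence Analysis}
From now on Assumptions~\ref{a1}--\ref{a5} hold and $\alpha\in[0,1]$. Let $\bm G_t$ have columns $\nabla f_i(\bm x_t^{(i)})$, and let $\bm E_t=\bm V_t-\bm G_t$ be the gradient error. The analysis involves three numbers:
\[
c=L\|\tilde{\bm X}\|_T,\qquad e=\|\bm E\|_T,\qquad v=\|\bar{\bm V}\|_T .
\]
For $k\ge0$, let $S_k$ sum a sequence over the past iterations lying $k$ rounds back:
\[
(S_k\bm Z)_t=\sum_{0\le j<t,\ \lfloor j/\tau\rfloor=\lfloor t/\tau\rfloor-k}\bm Z_j .
\]

\begin{lemm}[Closed Form]\label{closed}
Let $\bm M_k=k\bm W^{k+1}-(k-1)\bm W^k$, so that $\bm M_0=\bm I$. Then
\[
\bm X_t=\bm X_0-\gamma\sum_{k\ge0}(S_k\bm V)_t\,\bm M_k,
\qquad\text{and hence}\qquad
\bar{\bm x}_{t+1}=\bar{\bm x}_t-\gamma\bar{\bm v}_t .
\]
\end{lemm}

\begin{lemm}[Gradient Error]\label{err}
We have $\E\langle\bm e_t^{(i)},\bm e_{t'}^{(i')}\rangle=0$ unless $i=i'$ and $t,t'$ lie in the same round. Moreover,
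\[
e\le s+\rho\,(v+\varsigma+c+e).
\]
\end{lemm}

\begin{lemm}[Consensus Distance]\label{cons}
$c\le a(\varsigma+c)+\beta e$.
\end{lemm}

\begin{lemm}[Descent Lemma]\label{desc}
$\displaystyle \E\|\nabla F(\bar{\bm x}_q)\|^2+(1-L\gamma)v^2\le\frac{2F_0}{\gamma T}+\frac{2e^2}N+2c^2$.
\end{lemm}

None of these lemmas restricts the learning rate. The restriction enters only at the end, where it makes $a$, $\beta$, $\rho$ and $L\gamma$ small. Adding the inequalities of Lemmas~\ref{err} and~\ref{cons} then bounds $c$ and $e$ in terms of $s$, $\varsigma$ and $v$, and the left side of Lemma~\ref{desc} absorbs $v$.

\section{Conclusion}
We proved the convergence bound of DSE-MVR from a closed form for its iterates and three scalar inequalities. The proof also explains the two network factors in \eqref{orig}. Heterogeneity can add up from round to round, so it is weighted by the squared sum of the kernel norms, of order $(1-\lambda^2)^{-4}$. Gradient errors from different rounds are orthogonal, so they are weighted by the sum of the squared norms, of order $(1-\lambda^2)^{-3}$.

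\appendix
\section{Convergence Proof of Algorithm~\ref{algo}}\label{proofs}

\subsection{Preliminary Facts and the Closed Form}
By Assumptions~\ref{a2} and~\ref{a3} and induction on $t$, all iterates have finite second moments. Thus $c$, $e$ and $v$ are finite.

Let $\bm G_t^\circ$ have columns $\nabla f_i(\bar{\bm x}_t)$. Then
\begin{equation}\label{facts}
\|\bm G-\bm G^\circ\|_T\le c,\qquad
\|\tilde{\bm G}\|_T\le\varsigma+c,\qquad
\|\bm V\|_T\le v+\varsigma+c+e .
\end{equation}
The first bound is smoothness. The second follows from it because $\|\bm G^\circ(\bm I-\bm Q)\|_T\le\varsigma$ by Assumption~\ref{a4}. The third follows from $\bm V=\bar{\bm V}+\tilde{\bm G}+\tilde{\bm E}$.

\begin{proof}[Proof of Lemma~\ref{closed}]
Let $m=\lfloor t/\tau\rfloor$ and $\bm\Delta_l=\bm H_{l\tau}-\bm H_{(l-1)\tau}$. The tracking update gives $\bm Y_{p\tau}=\sum_{l=1}^p\bm\Delta_l\bm W^{p-l+1}$. Since $\bm X_0\bm W=\bm X_0$, the averaging update gives
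\[
\bm X_{m\tau}=\bm X_0-\sum_{p=1}^m\bm Y_{p\tau}\bm W^{m-p+1}
=\bm X_0-\sum_{l=1}^m(m-l+1)\bm\Delta_l\bm W^{m-l+2}
=\bm X_0-\sum_{k=1}^m\bm H_{(m-k+1)\tau}\bm M_k .
\]
The last step collects the occurrences of each $\bm H_{l\tau}$ and uses $\bm H_0=\bm 0$. Now substitute $\bm H_{(m-k+1)\tau}=\gamma(S_k\bm V)_t$ and $\bm X_t=\bm X_{m\tau}-\gamma(S_0\bm V)_t$. The sums with $k>m$ are empty, so the formula follows. Finally, $\bm M_k\bm Q=\bm Q$ gives $\bar{\bm x}_t=\bm x_0-\gamma\sum_{j<t}\bar{\bm v}_j$.
\end{proof}

\subsection{Gradient Error, Consensus Distance and Descent Lemma}

\begin{proof}[Proof of Lemma~\ref{err}]
If $\tau$ divides $t$, then $\bm E_t=\bm 0$, and we put $\bm D_t=\bm 0$. Otherwise the MVR step reads $\bm E_t=(1-\alpha)\bm E_{t-1}+\bm D_t$, where
\[
\bm d_t^{(i)}=\alpha\cdot\frac1b\sum_{r=1}^b\bm n_i(\bm x_t^{(i)};\xi_r)
+(1-\alpha)\cdot\frac1b\sum_{r=1}^b\big[\bm n_i(\bm x_t^{(i)};\xi_r)-\bm n_i(\bm x_{t-1}^{(i)};\xi_r)\big].
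\]
Condition on the samples of all earlier steps, which determine $\bm X_{t-1}$, $\bm V_{t-1}$ and $\bm X_t$. Each of the two averages then consists of $b$ independent centered terms. The first has second moment at most $\sigma^2/b$. Since centering does not increase a second moment, Assumption~\ref{a2} bounds that of the second by
$L^2\|\bm x_t^{(i)}-\bm x_{t-1}^{(i)}\|^2/b=L^2\gamma^2\|\bm v_{t-1}^{(i)}\|^2/b$.
The triangle inequality for $\|\cdot\|_T$ therefore gives
\[
\|\bm D\|_T\le\big(\alpha\sigma+L\gamma\|\bm V\|_T\big)/\sqrt b .
\]

Under the same conditioning, the columns of $\bm D_t$ are centered and independent. Hence the vectors $\bm d_t^{(i)}$ for distinct pairs $(t,i)$ are orthogonal in $L^2$. The first claim now follows from
\[
\bm e_t^{(i)}=\sum_{j=\tau(t)+1}^t(1-\alpha)^{t-j}\bm d_j^{(i)} .
\]
Each $\bm d_j^{(i)}$ occurs in at most $\tau-1$ of these orthogonal sums, so $e^2\le(\tau-1)\|\bm D\|_T^2$. Thus $e\le s+\rho\|\bm V\|_T$, and \eqref{facts} gives the second claim.
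\end{proof}

\begin{proof}[Proof of Lemma~\ref{cons}]
Multiply the closed form on the right by $\bm I-\bm Q$. Since $\tilde{\bm X}_0=\bm 0$ and $\tilde{\bm M}_k=\bm M_k-\bm Q=(\bm I-\bm Q)\tilde{\bm M}_k$, we obtain
\begin{equation}\label{split}
\tilde{\bm X}=-\gamma\sum_{k\ge0}(S_k\tilde{\bm G})\tilde{\bm M}_k-\gamma\sum_{k\ge0}(S_k\bm E)\tilde{\bm M}_k .
\end{equation}
Here $\|\tilde{\bm M}_0\|\le1$. For $k\ge1$, the identity $\bm W^k-\bm Q=(\bm W-\bm Q)^k$ gives $\|\tilde{\bm M}_k\|\le k\lambda^{k+1}+(k-1)\lambda^k$. Therefore
\begin{align*}
\sum_{k\ge1}\|\tilde{\bm M}_k\|&\le2\sum_{k\ge1}k\lambda^{k+1}=2(1+\lambda)^2\Lambda_2\le8\Lambda_2,\\
\sum_{k\ge1}\|\tilde{\bm M}_k\|^2&\le4\sum_{k\ge1}k^2\lambda^{2k+2}=4(1+\lambda^2)\Lambda_1^2\le8\Lambda_1^2 .
\end{align*}

Fix $k$. If each sum $(S_k\bm Z)_t$ has at most $m$ nonzero terms, and each $\bm Z_j$ enters at most $m'$ of these sums, then $\|S_k\bm Z\|_T^2\le mm'\|\bm Z\|_T^2$ by Cauchy--Schwarz. We may always take $m=m'=\tau$, and for $k=0$ we may take $m=m'=\tau-1$. By the triangle inequality and \eqref{facts},
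\[
\Big\|\sum_{k\ge0}(S_k\tilde{\bm G})\tilde{\bm M}_k\Big\|_T\le(\tau-1+8\tau\Lambda_2)(\varsigma+c).
\]

For $\bm Z=\bm E$ we may take $m=\tau-1$ and $m'=\tau$, since the error vanishes at the start of a round. At each time $t$, the columns of $(S_k\bm E)_t\tilde{\bm M}_k$ are deterministic linear combinations of errors from round $\lfloor t/\tau\rfloor-k$. By Lemma~\ref{err}, the terms with different $k$ are orthogonal, so
\[
\Big\|\sum_{k\ge0}(S_k\bm E)\tilde{\bm M}_k\Big\|_T^2
=\sum_{k\ge0}\big\|(S_k\bm E)\tilde{\bm M}_k\big\|_T^2
\le\tau(\tau-1)(1+8\Lambda_1^2)\,e^2 .
\]
Insert these two bounds in \eqref{split} and multiply by $L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{desc}]
Since $F$ is $L$-smooth and $\bar{\bm x}_{t+1}=\bar{\bm x}_t-\gamma\bar{\bm v}_t$,
\begin{align*}
\frac2\gamma\big(F(\bar{\bm x}_{t+1})-F(\bar{\bm x}_t)\big)
&\le-2\langle\nabla F(\bar{\bm x}_t),\bar{\bm v}_t\rangle+L\gamma\|\bar{\bm v}_t\|^2\\
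&=\|\bar{\bm v}_t-\nabla F(\bar{\bm x}_t)\|^2-\|\nabla F(\bar{\bm x}_t)\|^2-(1-L\gamma)\|\bar{\bm v}_t\|^2 .
\end{align*}
Take expectations, average over $t<T$ and use $F\ge F^*$. This gives
\[
\E\|\nabla F(\bar{\bm x}_q)\|^2+(1-L\gamma)v^2\le\frac{2F_0}{\gamma T}+\big\|\bar{\bm E}+(\bm G-\bm G^\circ)\bm Q\big\|_T^2 .
\]
Errors at different nodes are orthogonal by Lemma~\ref{err}, so $\|\bar{\bm E}\|_T^2=e^2/N$. By \eqref{facts}, the last term is at most $2e^2/N+2c^2$.
\end{proof}

\subsection{The Proof of Theorem~\ref{main}}
The condition on $\gamma$, together with $\Lambda_1\le\Lambda_2$ and $\sqrt{\tau-1}\le\tau/2$, gives
\[
a,\ \beta,\ L\gamma\le\tfrac14,\qquad\rho\le\tfrac18 .
\]
Put $u=v+\varsigma+c+e$. Lemmas~\ref{err} and~\ref{cons} imply $e\le s+u/4$ and $c\le u/4$. Adding them yields $u\le2(v+\varsigma+s)$. The same two lemmas now give
\[
e\le\tfrac54s+2\rho(\varsigma+v),\qquad c\le\tfrac43(a\varsigma+\beta e).
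\]
Squaring, we get $e^2\le4s^2+16\rho^2(\varsigma^2+v^2)$ and $c^2\le4a^2\varsigma^2+4\beta^2e^2$. Hence
\[
\frac{2e^2}N+2c^2\le8a^2\varsigma^2+\Big(\frac8N+32\beta^2\Big)\big(s^2+4\rho^2\varsigma^2+4\rho^2v^2\big).
\]
The coefficient of $v^2$ is at most $(8+2)/16<1-L\gamma$, so Lemma~\ref{desc} gives \eqref{new}. \qed

\subsection{The Proof of Corollary~\ref{cor}}
The hypotheses give $L\gamma\tau\le\frac18$, $8L\gamma\tau\Lambda_2\le\frac18$ and $\alpha\le\frac12$, so Theorem~\ref{main} applies. Let $P=L^2\gamma^2\tau(\tau-1)$ and $R=L^2\gamma^2\tau^2\Lambda_2^2$. Then
\[
a^2\le2P+128R,\qquad\beta^2=P(1+8\Lambda_1^2),\qquad128\beta^2\rho^2\le2\beta^2\le2P+16R .
\]
The right side of \eqref{new} is therefore at most
\[
\frac{2F_0}{\gamma T}+\frac{8s^2}N+\frac{32\rho^2\varsigma^2}N+32Ps^2+18P\varsigma^2+256\Lambda_1^2Ps^2+1040R\varsigma^2 .
\]
These are the seven terms of \eqref{orig}, in order, with $64$, $96$, $4096$ and $8192$ lowered to $32$, $18$, $256$ and $1040$. \qed

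\section{Why Smoothness Must Hold in Mean Square}\label{example}
This appendix is not used above. We show that \eqref{orig} can fail if the second condition of Assumption~\ref{a2} is weakened to
$\E_\xi\|\nabla f_i(\bm x;\xi)-\nabla f_i(\bm y;\xi)\|\le L\|\bm x-\bm y\|$.

Take $d=b=1$, $N=2$ and $\tau=T=3$, and fix any admissible $\bm W$. At both nodes let $f_i(x;\xi)=x^2/2-\xi\cos x$, where $\xi$ is uniform on the $n$ data points $n/2,-n/2,0,\dots,0$. Then $F(x)=x^2/2$, $\varsigma=0$ and $\sigma^2=\E\xi^2=n/2$. Since $\E|\xi|=1$, the weakened condition holds with $L=2$ for every $n$.

For a large integer $m$, set $\gamma=1/(2m)$, $\alpha=64\gamma^2$ and $x_0=m\pi$. These parameters meet the conditions of Corollary~\ref{cor}. Both nodes move to $x_1=x_0-\pi/2$. As $\sin x_0=0$ and $\sin x_1=\pm1$, their next directions are $v_1^{(i)}=x_1\pm\xi^{(i)}$. Thus $\bar x_2$ has variance $\gamma^2\sigma^2/2$, and the left side of \eqref{orig} is at least $\gamma^2\sigma^2/6$. The right side is at most $x_0^2/(3\gamma)+C\gamma^4\sigma^2$, where $C$ depends only on $\lambda$. Fix $m$ with $C\gamma^2<1/6$. Then \eqref{orig} fails for all sufficiently large $n$.

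\end{document}
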